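# Speed–Approximation Tradeoffs for Routing Coflows to Minimize Response Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A coflow is a set of network flows that finishes when its last flow does. Jahanjou, Kantor and Rajaraman gave asymptotically optimal algorithms for the total weighted completion time of coflows in general networks, and asked for algorithms for total weighted *response time*. We study this objective offline, allowing the algorithm links that are $s\ge1$ times faster than those of the optimum.

Our main result concerns circuit-based coflows in directed networks, where the algorithm must choose one path per flow. Let $n$ be the number of flows plus links, and assume $\mathbf{NP}\not\subseteq\mathbf{BPTIME}(n^{O(\log\log n)})$. For every non-integer constant $s>1$, we show that the optimal exponent of $n$ in a polynomial-time approximation ratio is exactly $1/\lceil s\rceil$. The problem is polynomially hard at every constant speed, even with unit weights, unit capacities and one flow per coflow. The speed needed for a polylogarithmic ratio is $\Theta(\log n/\log\log n)$.

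If paths are limited to $d$ links, we give a randomized $12$-approximation at speed $O(\log d)$. For packet-based coflows with given paths, we show that some constant speed above $1$ still leaves the problem $\mathbf{NP}$-hard to approximate within a polynomial factor.

## 1 Introduction

A stage of a distributed computation often cannot begin until a whole group of data transfers has ended. Such a group is called a *coflow* [3]. Most of the theory of coflow scheduling measures completion times from a common time zero. In a system that has run for a long time, this says little about how long a job waits. The relevant quantity is its response time, the time from its release to its completion.

Jahanjou, Kantor and Rajaraman [11] considered two models of coflows in general networks.

- **Circuit-based coflows:** each flow is sent along a single path, with a bandwidth that may vary over time.
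- **Packet-based coflows:** each flow is a packet that is forwarded one link at a time.

They settled the asymptotic approximability of completion time in both models and left response time open. Response time objectives are usually studied with *speed augmentation* [13], since a modest speedup often reduces a polynomial ratio to a constant. We show that once circuits have to be routed, no constant speedup does this, even offline. We also determine how much each additional unit of speed buys.

A small example shows the obstruction. Take a line with links $0,1,2,3$ of unit capacity. Flow $A$ has size $2$, is released at time $0$ and uses links $2$ and $3$. Flow $B$ has size $1$, is released at time $2$ and uses link $3$. If both are sent at once and at full rate, they never meet. If both are held up elsewhere, they compete for link $3$ during $[3,4)$. With $K$ different flow sizes we can make $K$ classes of late flows compete for one link at every moment, which speed $s<K$ cannot absorb. The hardness of routing is what makes the flows late.

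### 1.1 Models and Notation

The network is a directed graph with $m\ge3$ links. There are $N$ flows, and $n=N+m$. Flow $j$ has a source, a different sink reachable from it, and a release time $r_j\ge0$. The flows are partitioned into coflows. Coflow $F_k$ has weight $\omega_k\geq 0$ and release time $\rho_k=\min_{j\in F_k}r_j$. It completes at the time $C_k$ at which its last flow does. The *cost* of a schedule is its total weighted response time
$$\sum_k\omega_k(C_k-\rho_k).$$
We write $\mathrm{OPT}$ for the optimal cost at speed $1$. An *$s$-speed $\beta$-approximation* is a polynomial-time algorithm that returns a schedule of speed $s$ and cost at most $\beta\cdot\mathrm{OPT}$. All input numbers are rational, and $|I|$ is the length of an interval $I$.

#### Circuits

Link $e$ has capacity $c(e)>0$ and flow $j$ has size $\sigma_j>0$. A schedule gives flow $j$ one path $P_j$ and a bandwidth function $b_j(t)\ge0$ that vanishes before $r_j$. The flow completes when $\int b_j$ reaches $\sigma_j$. The schedule has speed $s$ if
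$$\sum_{j:\,e\in P_j}b_j(t)\le s\,c(e)\qquad\text{for all }e,t.$$
Algorithms output piecewise constant bandwidths. We write $\mathrm{OPT}_d$ for the optimum over schedules whose paths have at most $d$ links, assuming that such paths exist. Thus $\mathrm{OPT}_m=\mathrm{OPT}$.

#### Packets

At speed $s$, time is divided into steps of length $1/s$. In one step a link carries at most one packet, and a packet crosses at most one link. A packet may move in any step that begins at or after its release, and it may wait at any node.

### 1.2 Our Results and Techniques

Let (H) be the assumption $\mathbf{NP}\not\subseteq\mathbf{BPTIME}(n^{O(\log\log n)})$. It is also the assumption behind the lower bound for circuits in [11].

- For circuits and every constant $s\ge1$, we give a deterministic $s$-speed $O(N^{1/\lceil s\rceil}\log^2m)$-approximation (Theorem 3).
- Under (H), there is no $s$-speed $n^{1/(\lfloor s\rfloor+1)-\delta}$-approximation for any constant $\delta>0$ (Theorem 6). The exponents match whenever $s$ is not an integer. For growing $s$, up to a constant multiple of $\log n/\log\log n$, the two theorems give the ratio $n^{\Theta(1/s)}$.
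- For circuits, speed $O(\log d)$ suffices for cost $12\,\mathrm{OPT}_d$ in expected polynomial time (Theorem 9). Constant speed therefore suffices when routes have a bounded number of hops, as in three-tier fat-trees. Speed $O(\log m)$ suffices in every network.
- For packets with given paths, a polynomial ratio is unavoidable at some constant speed $s_0>1$, unless $\mathbf P=\mathbf{NP}$ (Theorem 12).

| Model | Speed | Approx. | Hardness |
|---|---|---|---|
| Circuits, paths not given | constant $s\in(q,q+1)$, integer $q\ge1$ | $O(N^{1/(q+1)}\log^2m)$ | $n^{1/(q+1)-\delta}$ |
| | $1\le s\le\alpha\log n/\log\log n$ | $O(n^{4/s})$ | $n^{1/(7s)}$ |
| | $O(\log d)$, paths of at most $d$ links | $12$ | |
| Packets, paths given | $1\le s\le s_0$ | | $n^{\Omega(1)}$ |

*Table 1: Bounds for total weighted response time. Hardness assumes (H) for circuits and $\mathbf P\ne\mathbf{NP}$ for packets. Here $\alpha>0$ and $s_0>1$ are absolute constants.*

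The two main ingredients are a reduction and a batching scheme. The reduction extends the example above. It turns hardness of being exactly on time into hardness of being even polynomially late, and it survives speedup. The batching scheme groups flows so that rounding their paths costs only a factor $1+\epsilon$ in capacity. Each unit of speed pays for one layer of batches, and each layer reduces the number of relevant time points by a factor $N^{1/\lceil s\rceil}$. The guarantee does not depend on the range of sizes, capacities or weights.

### 1.3 Previous Work

#### Coflows

For completion time, [11] gives an $O(\log m/\log\log m)$-approximation for circuits without given paths, and constant factors in the other cases. Chowdhury et al. [2] obtain essentially factor $2$ when paths are given or flows may be split. Response time has been studied for flows on a switch [12], in reconfigurable networks [6], and in concurrent open shops [16]. None of these response time results selects paths in a general network.

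#### Speed augmentation

Non-preemptive response time on one machine is hard to approximate within $n^{1/2-\delta}$ [14], but constant speed permits a constant ratio [1]. For *online* scheduling under packing constraints, superconstant speed is known to be necessary [9, 10]. Those bounds come from ignorance of the future, whereas ours are computational.

The closest result to Theorem 9 is by Jäger, Lindermayr and Zondervan [10]. They give an online $O(\log\Delta)$-speed $4$-competitive algorithm when each job uses at most $\Delta$ prescribed resources. This covers single flows on given paths. Theorem 9 is offline, but it chooses the paths, and its speed does not depend on the width of the coflows.

#### Circuit-based coflows

Our lower bound starts from the hardness of directed routing with congestion, due to Chuzhoy, Guruswami, Khanna and Talwar [4]. Used directly, as in [11], it excludes only ratios of order $\log n/(s\log\log n)$ at speed $s$. Nested time scales are a familiar device in scheduling lower bounds [5, 9], and streams of small jobs amplify a gap in [14]. To our knowledge, the moving bottleneck that makes the amplification survive speedup is new.

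#### Packet-based coflows

Makespan has constant-factor approximations with given paths [17] and without them [21], and it is $\mathbf{APX}$-hard [19]. Our reduction starts from Khot's hardness of coloring [15], which Mastrolilli and Svensson [18] used for job shops.

We treat circuits in §2 and packets in §3. Open questions are in §4.

## 2 Circuit-based coflows

We begin with a relaxation shared by both algorithms. The tradeoff algorithm is in §2.1, the matching lower bound in §2.2, and the algorithm for short paths in §2.3.

### Two lemmas

**The linear program.** Let $\mathcal D$ be the set of integer powers of two from $\sigma_{\min}/c_{\max}$, rounded down, to $r_{\max}+\sum_j\sigma_j/c_{\min}$, rounded up. Let $D_{\max}$ be its largest element, and put $W_{kD}=[\rho_k,\rho_k+D]$ for $D\in\mathcal D$.

There is a variable $y_{kD}\ge0$ whenever $W_{kD}$ contains the release times of all flows of $F_k$. For each such pair and each $j\in F_k$, there is a variable $x_{jDP}\ge0$ for every source–sink path $P$ of $j$ that has at most $d$ links, all with $\sigma_j/c(e)\le D$. We minimize $\sum_{k,D}\omega_kDy_{kD}$ subject to
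$$
\begin{aligned}
\sum_Dy_{kD}&=1&&\forall k,\\
\sum_Px_{jDP}&=y_{kD}&&\forall k,D,\ j\in F_k,\\
\sum_{k,D:\,W_{kD}\subseteq J}\ \sum_{j\in F_k}\ \sum_{P\ni e}\frac{\sigma_j}{c(e)}\,x_{jDP}&\le|J|&&\forall e\text{ and all closed intervals }J.
\end{aligned}
$$
It is enough to include the intervals $J$ whose ends are ends of the $W_{kD}$. For each $(j,D)$, the path variables can be replaced by a flow in a $d$-step layered copy of the permitted links. Decomposing this flow and shortcutting walks increases no load. So an optimal solution of polynomial support can be found in polynomial time.

**Lemma 1.** *The value of the linear program is at most $2\,\mathrm{OPT}_d$.*

*Proof.* Take a speed-$1$ schedule with paths of at most $d$ links. Every response time is at least $\sigma_{\min}/c_{\max}$. Round the response time of $F_k$ up to a power of two, and cap it at $D_{\max}$. For the resulting $D$, set $y_{kD}=1$ and $x_{jDP_j}=1$ for $j\in F_k$. These variables exist, because $r_j-\rho_k$ and $\sigma_j/c(e)$, for $e\in P_j$, are at most both the response time and $D_{\max}$.

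The last constraint is immediate if $|J|\ge D_{\max}$. Otherwise every flow that it counts is transmitted entirely within $J$, and the constraint follows from the capacity of $e$. ∎

The second lemma is the usual filtering step, as in [11].

**Lemma 2.** *Let $0<\epsilon\le1/2$. In polynomial time we can give each coflow a power of two $D_k$, and each flow $j\in F_k$ the window $W_j=[\rho_k,\rho_k+D_k]$ and a distribution $x_j$ on polynomially many of its paths, with the following properties. Here $x_j(e)$ is the probability that the path contains $e$.*

1. *$r_j\in W_j$ for all $j$, and $\sum_k\omega_kD_k\le(2/\epsilon)\,\mathrm{OPT}_d$.*
2. *Each path in the support of $x_j$ has at most $d$ links, and each of them satisfies $\sigma_j/c(e)\le|W_j|$.*
3. *For every link $e$ and closed interval $J$,*
$$\sum_{j:\,W_j\subseteq J}\frac{\sigma_j}{c(e)}\,x_j(e)\le\frac{|J|}{1-\epsilon}.$$

*Proof.* Take an optimal solution. Let $D_k$ be the largest $D$ in the support of $y_k$ with $D\le\epsilon^{-1}\sum_{D'}D'y_{kD'}$. By Markov's inequality, $Y_k=\sum_{D\le D_k}y_{kD}\ge1-\epsilon$. Let $x_j$ choose $P$ with probability $Y_k^{-1}\sum_{D\le D_k}x_{jDP}$.

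Properties 1 and 2 follow from Lemma 1 and the choice of variables. Property 3 holds because $W_j\subseteq J$ implies $W_{kD}\subseteq J$ for all $D\le D_k$. ∎

### 2.1 An Algorithm for Every Speed

**Theorem 3.** *For every integer $q\ge0$ and $0<\epsilon\le1/10$, a deterministic algorithm finds a schedule of speed $q+7\epsilon(q+1)$ and cost*
$$O\big(\epsilon^{-7}N^{1/(q+1)}\log^2m\big)\cdot\mathrm{OPT},$$
*in time polynomial in the input size, $q$ and $1/\epsilon$. In particular, there is*

*(a) an $s$-speed $O(N^{1/\lceil s\rceil}\log^2m)$-approximation for every constant $s\ge1$;*

*(b) an $s$-speed $O(n^{4/s})$-approximation for $1\le s\le\log n/\log\log n$.*

For (a), take $q=\lceil s\rceil-1$ and a small enough constant $\epsilon$. For (b), take $q=\lfloor s/2\rfloor$ and $\epsilon=1/70$, and note that $\log^2n\le n^{2/s}$.

To prove the theorem, apply Lemma 2 with $d=m$ and set
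$$A=\lceil\epsilon^{-2}\ln m\rceil,\qquad M=\lceil N^{1/(q+1)}\rceil,\qquad R=AM,\qquad\Gamma=4AR/\epsilon.$$

**Reformulation.** A *batch* is a nonempty set $B$ of flows. Once its paths are chosen, its congestion is
$$C(B)=\max_e\sum_{j\in B:\,e\in P_j}\sigma_j/c(e).$$
To *run* $B$ at speed $s$, give each $j\in B$ bandwidth $s\sigma_j/C(B)$. This respects the capacities, and $B$ finishes after running for total time $C(B)/s$. If we run one batch at a time, the network therefore acts as a single preemptive machine, and $B$ as a job of length $C(B)$.

**Rounding.** We choose the paths of a batch by Raghavan's derandomized rounding [20].

**Lemma 4.** *If the windows of a batch $B$ lie in an interval $J$ and have length at most $w$, then paths can be found in polynomial time with*
$$C(B)\le(1+\epsilon)\Big(\frac{|J|}{1-\epsilon}+\epsilon Aw\Big).$$

*Proof.* Let $\mu=|J|/(1-\epsilon)$. Draw the paths independently from the $x_j$, and put
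$$\Phi=\sum_e\prod_{j\in B:\,e\in P_j}\Big(1+\frac{\epsilon\sigma_j}{c(e)w}\Big).$$
Property 3 gives $\mathbb E\Phi\le m\exp(\epsilon\mu/w)$. Fix the paths one at a time without increasing the conditional expectation.

We have $1+\epsilon a\ge(1+\epsilon)^a$ for $a\in[0,1]$, so Property 2 gives $\Phi\ge(1+\epsilon)^{C(B)/w}$. Taking logarithms and using $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$ yields $C(B)\le(1+\epsilon)(\mu+w\epsilon^{-1}\ln m)$. ∎

**Forming the batches.** We define finite sets of time points $Z_0,\dots,Z_q$, all with the same first and last point. The set $Z_0$ consists of the left ends of all windows and the largest right end.

Given $Z_i$ with $i<q$, group the gaps between its consecutive points into runs of $R$, where the last run may be shorter. The union of a run is an interval, which we call an *$i$-cell*. Cut each $i$-cell into $A$ parts of equal length. Let $Z_{i+1}$ be the set of all ends of these parts.

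If $Z_i$ has $g_i$ gaps, then $g_0\le M^{q+1}$ and $g_{i+1}=A\lceil g_i/R\rceil$. By induction, $g_i\le AM^{q+1-i}$. Hence
$$|Z_q|\le R+1.\tag{1}$$
Also $g_{i+1}\le g_i+A$, so all these sets have polynomial size.

The *rank* of flow $j$ is the least $i<q$ with $W_j\cap Z_{i+1}=\emptyset$, or $q$ if there is none. The window of a rank-$i$ flow contains a point of $Z_i$. We call the first such point its *anchor*. If $i<q$, the window lies in the interior of one part of an $i$-cell $I$, so $|W_j|\le|I|/A$.

We form two kinds of batches. Each batch $B$ gets a *frame* $I_B$, an interval that contains its windows.

- **Large batches.** For $i<q$ and an $i$-cell $I$, the rank-$i$ flows with $W_j\subseteq I$ and $|W_j|\ge|I|/\Gamma$ form one batch. Its frame is $I$.
- **Small batches.** The remaining flows are grouped by rank, anchor and window length $w$. The windows of such a batch span an interval of length at most $2w$. Its frame is an interval of length $\Gamma w$ that contains them. For rank $i<q$, we choose the frame inside the $i$-cell $I$ that contains the windows. This is possible because $\Gamma w<|I|$.

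In both cases,
$$W_j\subseteq I_B\quad\text{and}\quad|I_B|\le\Gamma|W_j|\qquad\text{for all }j\in B.\tag{2}$$
We route each batch by Lemma 4.

**Lemma 5.** *Let $\gamma=q+5\epsilon(q+1)$. Every interval $J$ satisfies $\sum_{B:\,I_B\subseteq J}C(B)\le\gamma|J|$.*

*Proof.* For a large batch with frame $I$, Lemma 4 with $w=|I|/A$ gives
$$C(B)\le(1+\epsilon)\Big(\frac1{1-\epsilon}+\epsilon\Big)|I|\le(1+4\epsilon)|I|.$$
For each $i$, the $i$-cells have disjoint interiors. So the large batches contribute at most $q(1+4\epsilon)|J|$.

For a small batch with window length $w$, Lemma 4 and $A\ge100$ give
$$C(B)\le(1+\epsilon)\Big(\frac2{1-\epsilon}+\epsilon A\Big)w\le Aw.$$
Fix a rank, an anchor and an interval $J'$. The corresponding small batches with frames in $J'$ have window lengths that are distinct powers of two, each at most $|J'|/\Gamma$. Their total congestion is therefore at most
$$2A|J'|/\Gamma=\epsilon|J'|/(2R).$$

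For $i<q$, an $i$-cell $I$ has fewer than $R$ points of $Z_i$ in its interior. Take $J'=J\cap I$ and sum over anchors and cells. The small batches of rank $i$ then contribute at most $\epsilon|J|/2$. By (1), those of rank $q$ contribute at most $\epsilon|J|$. The sum of all contributions is at most $\gamma|J|$. ∎

*Proof of Theorem 3.* Release batch $B$ at the right end of $I_B$, with a deadline $|I_B|/\epsilon$ later. By (2) and Property 1, all its flows have been released by then.

Suppose that the release time and deadline of $B$ both lie in $[t_1,t_2]$. Then $I_B\subseteq[t_1-\epsilon(t_2-t_1),\,t_2]$. By Lemma 5, all such batches together have length at most $(1+\epsilon)\gamma(t_2-t_1)$. This is the classical condition under which preemptive earliest-deadline-first meets every deadline on one machine [8]. The speed used is
$$(1+\epsilon)\gamma\le q+7\epsilon(q+1).$$

The frame of each flow of $F_k$ contains $\rho_k$, so (2) gives $C_k-\rho_k\le(1+1/\epsilon)\Gamma D_k$. By Property 1, the cost is $O(\Gamma/\epsilon^2)\cdot\mathrm{OPT}$, and
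$$\Gamma/\epsilon^2=4A^2M/\epsilon^3=O\big(\epsilon^{-7}N^{1/(q+1)}\log^2m\big).\qquad∎$$

### 2.2 A Matching Lower Bound

**Theorem 6.** *Assume (H). The following hold even for unit capacities, unit weights and one flow per coflow, and even for randomized algorithms that succeed with probability $1/2$.*

*(a) For all constants $s\ge1$ and $\delta>0$, there is no $s$-speed $n^{1/(\lfloor s\rfloor+1)-\delta}$-approximation.*

*(b) There is a constant $\alpha>0$ such that, for every polynomial-time computable $s=s(n)$ with $1\le s\le\alpha\log n/\log\log n$ for large $n$, there is no $s$-speed $n^{1/(7s)}$-approximation.*

A *routing instance* is a directed graph $H$ with source–sink pairs $(u_i,v_i)$, $i\in[\kappa]$. Its size $\nu$ is its total number of vertices, links and pairs. The congestion of a set of paths is the largest number of them on one link.

We use the perfect-completeness result of [4]. It excludes routing a $\nu^{-\Omega(1/c)}$ fraction of the pairs with congestion $c$. We need only the following consequence.

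**Theorem 7 ([4]).** *Assume (H). There is $\alpha_0>0$ such that, for every constant $\eta>0$, no randomized polynomial-time algorithm does the following: given a routing instance in which all pairs can be joined by link-disjoint paths, join at least $\eta\kappa$ pairs with congestion at most $\alpha_0\log\nu/\log\log\nu$.*

**The construction.** Fix a routing instance and integers $K\ge1$, $M\ge2$. Let $T=M^K$. For $0\le h\le K$, the *blocks of level $h$* are the intervals $[a,a+M^h)\subseteq[0,T)$ with $a$ a multiple of $M^h$. The *parent* of a block of level $h<K$ is the block of level $h+1$ that contains it.

For each $i\in[\kappa]$, create a directed *line* with nodes $(i,0),\dots,(i,T)$. Its link number $x$ goes from $(i,x)$ to $(i,x+1)$. A block can thus be read both as a period of time and as a set of link numbers.

For each block $B=[a,a+M^h)$ with $h<K$, let $z$ be the right end of its parent. Create a private copy $H_B$ of $H$. For each $i$, add

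- a link from the copy of $v_i$ to $(i,a+M^h)$;
- a flow of size $M^h$, released at time $a$, from the copy of $u_i$ to $(i,z)$.

All capacities and weights are $1$, and each flow is its own coflow.

No link leaves a line. Hence flow $i$ of block $B$ must follow a $u_i$–$v_i$ path in $H_B$, and then use exactly the links $a+M^h,\dots,z-1$ of line $i$.

There are at most $2T$ blocks, so $n\le5\nu T$. The total size of all flows is $V=K\kappa T$.

**Lemma 8.** *Let $\eta>0$ and $s\le(1-4\eta)K$.*

*(a) If all pairs can be joined by link-disjoint paths, then $\mathrm{OPT}\le V$.*

*(b) From any speed-$s$ schedule of cost less than $\eta^2MV$, we can extract in polynomial time paths in $H$ that join at least $\eta\kappa$ pairs with congestion at most $s/\eta$.*

*Proof.* (a) Use the disjoint paths in every copy, and send each flow at rate $1$ during its own block. The blocks that contain a given time form a chain $B_0\subset B_1\subset\dots\subset B_K$. The flows of $B_h$ use the line links numbered in $B_{h+1}\setminus B_h$ only, and these sets are disjoint. So the schedule has speed $1$. Each response time equals the size of the flow.

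(b) Consider a flow of block $[a,a+M^h)$ whose parent ends at $z$. Call the data that it sends *early* if sent before $a+M^h$, *middle* if sent during $[a+M^h,z)$, and *late* otherwise. Call the flow *prompt* if at least an $\eta$ fraction of its data is early.

During $B$, a link of $H_B$ carries at most $s|B|$ data. So at most $s/\eta$ prompt flows use it. If some block has at least $\eta\kappa$ prompt flows, we output their paths in $H_B$. Suppose that no block does. Then the early data amount to at most $2\eta V$.

Any middle data sent on line $i$ at time $t$ pass through link $\lfloor t\rfloor$ of that line, *whatever the level of the flow*. Each line therefore carries middle data at total rate at most $s$, and only during $[0,T)$. The middle data amount to at most
$$s\kappa T\le(1-4\eta)V.$$

It follows that at least $2\eta V$ data are late. The flows that finish after the end of their parent block thus have total size at least $2\eta V$.

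Over the $M$ children of a parent, the ratio $(z-a)/M^h$ takes each of the values $1,\dots,M$ once. So the flows with $z-a<\eta M\cdot M^h$ have total size at most $\eta V$. Flows of total size at least $\eta V$ remain, each with response time at least $\eta M$ times its size. The cost is then at least $\eta^2MV$, a contradiction. ∎

*Proof of Theorem 6.* Start from a routing instance in which all pairs have link-disjoint paths, with $\nu$ large. By Lemma 8, an $s$-speed approximation of ratio below $\eta^2M$ joins $\eta\kappa$ pairs with congestion at most $s/\eta$. We choose parameters for which this contradicts Theorem 7.

(a) Let $K=\lfloor s\rfloor+1$ and $\eta=(K-s)/(4K)$. We may assume $\delta<1/K$. Let $M=\nu^g$ with $g=\lceil2/\delta\rceil$. Then $n\le5\nu^{gK+1}$, so
$$n^{1/K-\delta}\le5\nu^{g+1-g\delta}\le5M/\nu<\eta^2M.$$
The instance has polynomial size, and the congestion $s/\eta$ is constant.

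(b) Let $n=(5\nu)^2$, $s=s(n)$, $K=\lceil2s\rceil$, $\eta=1/8$ and $M=\lfloor(5\nu)^{1/K}\rfloor$. The construction has at most $n$ flows and links. Pad it with isolated links to reach exactly $n$.

Since $K\le3s$, we have $M\ge n^{1/(6s)}/2$. Since $n^{1/s}\to\infty$, we have $n^{1/(7s)}<M/64$ for large $\nu$. Finally, the congestion $8s$ is at most $\alpha_0\log\nu/\log\log\nu$ if $\alpha$ is small enough. ∎

### 2.3 Paths Are Short

The hard instances have long paths. We now show that this is necessary.

**Theorem 9.** *For every $d\ge2$, a randomized algorithm with expected polynomial running time finds a schedule of speed $O(\log d)$ and cost at most $12\,\mathrm{OPT}_d$, using paths of at most $d$ links.*

**Reformulation.** Apply Lemma 2 with $\epsilon=1/2$. A *dyadic interval* has the form $[i2^h,(i+1)2^h)$ for integers $i,h$. Let $U_j$ be the first dyadic interval of length $|W_j|$ that starts at or after the end of $W_j$. We will send flow $j$ within $U_j$. Then $C_k-\rho_k\le3D_k$, which gives the claimed cost.

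Put
$$\theta=\frac1{36},\qquad a_{je}=\frac{\sigma_j}{c(e)|U_j|},\qquad\beta_{je}=2\theta a_{je}x_j(e).$$
By Property 2, $a_{je}\le1$ whenever $x_j(e)>0$, and $\sum_e\beta_{je}\le d/18$.

The flows with $U_j\subseteq I$ have their windows in a common interval of length $3|I|$. Property 3 therefore gives, for every link $e$ and dyadic interval $I$,
$$\sum_{j:\,U_j\subseteq I}\beta_{je}|U_j|\le|I|/3.\tag{3}$$

The first part of the next lemma is a standard dyadic form of the John–Nirenberg inequality. Write
$$\Pi_{e,I}(t)=\prod_{j:\,t\in U_j\subseteq I}(1+\beta_{je}).$$

**Lemma 10.** *For every link $e$ and dyadic interval $U$,*
$$\frac1{|U|}\int_U\Pi_{e,U}\le\frac32\qquad\text{and}\qquad\sum_{\text{dyadic }I\supseteq U}\frac1{|I|}\int_U\Pi_{e,I}\le5.$$

*Proof.* Expand the product. Dyadic intervals with a common point are nested. So the integral of the terms with $r\geq 1$ factors is at most the sum of $\beta_{j_1e}\cdots\beta_{j_re}|U_{j_r}|$ over all sequences with $U\supseteq U_{j_1}\supseteq\dots\supseteq U_{j_r}$. Applying (3) to $j_r,j_{r-1},\dots,j_1$ in turn bounds this sum by $3^{-r}|U|$. Adding the constant term and summing over $r$ proves the first claim.

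Now let $I\supseteq U$ have length $2^r|U|$. Exactly $r$ dyadic subintervals of $I$ strictly contain $U$. By (3), the flows whose $U_j$ equals a given one of them have $\sum\beta_{je}\le1/3$. Hence $\Pi_{e,I}\le\exp(r/3)\,\Pi_{e,U}$ on $U$. The second sum is at most $\frac32\sum_{r\ge0}2^{-r}\exp(r/3)<5$. ∎

**Rounding.** We use partial resampling, due to Harris and Srinivasan. Consider independent random variables with finite ranges. A *pattern* is an assignment of values to a nonempty subset of them, and $|Y|$ is the number of variables in pattern $Y$.

**Theorem 11 ([7]).** *Let $\mathcal B$ be a family of forbidden patterns. Let $Q$ map patterns to $[0,1]$, with $\sum_{Y\subseteq B}Q(Y)\ge1$ for all $B\in\mathcal B$. Suppose that*

*(i) any two patterns with $Q>0$ that lie in a common forbidden pattern share a variable;*

*(ii) for every variable $v$, the sum of $2^{|Y|}Q(Y)\Pr[Y]$ over the patterns $Y$ involving $v$ is at most $1$.*

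*Sample all variables. While some $B\in\mathcal B$ holds, choose $Y\subseteq B$ with probability proportional to $Q(Y)$ and resample its variables. The expected number of iterations is at most the number of variables.*

This is Theorem 2.6(a) of [7] with $\mu(Y)=2^{|Y|}Q(Y)\Pr[Y]$. Indeed, if $Q(Y)>0$, then by (i) a neighbor-set of $Y$ with positive weight consists of variable-disjoint patterns that each meet $Y$. By (ii), these neighbor-sets have total weight at most $2^{|Y|}$, as that theorem requires.

*Proof of Theorem 9.* For a link $e$ and an interval $I$ among the $U_j$, define
$$\Psi_{e,I}=\frac1{|I|}\int_I\ \prod_{j:\,t\in U_j\subseteq I,\ e\in P_j}(1+\theta a_{je})\,dt.$$
We first find paths with $\Psi_{e,I}\le d+1$ for all these pairs $(e,I)$.

The variables are the paths $P_j\sim x_j$, together with one dummy variable for each pair $(e,I)$, which has a single value. A forbidden pattern consists of the dummy of $(e,I)$ and a choice of all paths for which $\Psi_{e,I}>d+1$.

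Suppose that $Y$ consists of the dummy of $(e,I)$ and of paths through $e$ for a nonempty set $S$ of flows with $U_j\subseteq I$. For such patterns set
$$Q(Y)=\frac1d\cdot\frac{\big|\bigcap_{j\in S}U_j\big|}{|I|}\prod_{j\in S}\theta a_{je}.$$
For all other patterns set $Q(Y)=0$.

Within a forbidden pattern, the values of $Q$ sum to $(\Psi_{e,I}-1)/d>1$. Condition (i) holds because a forbidden pattern contains only one dummy. We check (ii) with Lemma 10. For the dummy of $(e,I)$, the sum equals
$$\frac2d\Big(\frac1{|I|}\int_I\Pi_{e,I}-1\Big)\le\frac1d.$$
For the variable $P_j$, the sum is at most
$$\frac2d\sum_e\beta_{je}\sum_{I\supseteq U_j}\frac1{|I|}\int_{U_j}\Pi_{e,I}\le\frac2d\cdot\frac d{18}\cdot5<1.$$

Each iteration takes expected polynomial time. The integrand of $\Psi_{e,I}$ has $O(N)$ constant pieces, so violations are easy to detect. To sample $Y$, first choose a piece with probability proportional to its length times the excess of the integrand over $1$. Then choose a nonempty set $S$ of that piece's factors with probability proportional to $\prod_{j\in S}\theta a_{je}$, deciding on one flow at a time. Theorem 11 now provides the paths.

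It remains to assign bandwidths. Put
$$\ell_{e,I}(t)=\sum_{j:\,t\in U_j\subseteq I,\ e\in P_j}a_{je},\qquad\lambda=\big\lceil\log_{1+\theta}\big(2d(d+1)\big)\big\rceil.$$
The integrand of $\Psi_{e,I}$ is at least $(1+\theta)^{\ell_{e,I}(t)}$. By Markov's inequality, $\ell_{e,I}>\lambda$ on at most a $1/(2d)$ fraction of $I$.

Call $t\in U_j$ *good for $j$* if $\ell_{e,U_j}(t)\le\lambda$ for every $e\in P_j$. At least half of $U_j$ is good. Send flow $j$ at rate $2\sigma_j/|U_j|$ at its good times until it finishes.

Fix a link $e$ and a time $t$. Among the flows sending on $e$ at time $t$, let $j$ have the longest interval. All the others have intervals inside $U_j$. The total rate is thus at most $2c(e)\,\ell_{e,U_j}(t)\le2\lambda c(e)$, and the speed is $2\lambda=O(\log d)$. ∎

## 3 Packet-based coflows

Packets with given paths admit constant-factor approximations for makespan [17] and weighted completion time [11], with no speedup. We show that for response time, even a small constant speedup leaves a polynomial gap.

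**Theorem 12.** *There are constants $s_0>1$ and $\delta>0$ such that, unless $\mathbf P=\mathbf{NP}$, packet-based coflows with given paths have no deterministic $s$-speed $n^\delta$-approximation for any constant $s\in[1,s_0]$. This holds even with one packet per coflow.*

A packet can wait at a node, so the bottleneck of §2.2 could simply pass it by. We therefore let the bottleneck move slowly, by one link every $M$ time units. A packet that enters behind it must either overtake it or travel at its pace. To make packets enter late, we use the following theorem; see also [18].

**Theorem 13 ([15]).** *For every sufficiently large constant $p$, there is a constant $\Delta$ for which the following is $\mathbf{NP}$-hard. Given a graph with $\nu$ vertices and maximum degree at most $\Delta$, distinguish the case that it is $p$-colorable from the case that every independent set has at most $p^{-(\log p)/25}\nu$ vertices.*

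Fix $p$ with $p^{-(\log p)/25}\le1/(40p)$, and let $H$ be an input graph. Set
$$L=4\Delta,\qquad s_0=1+\frac1{4L},\qquad K=32p,\qquad M=2p\nu,\qquad T=M^K.$$

**The construction.** Greedily partition the edges of $H$ into $2\Delta$ matchings, some possibly empty. A *round* has one route of $L$ links for each vertex of $H$, with two consecutive links per matching. The first of the two is shared with the vertex's partner in that matching, if it has one. The second is private. Thus the routes of adjacent vertices share a link at the same position, and the routes of nonadjacent vertices share none.

Define blocks as in §2.2, and create a line with nodes $(u,0),\dots,(u,T)$ for each vertex $u$. A block $[a,a+M^h)$ with $h<K$ is *used* if it lies in the first half of its parent. For each used block, let $z$ be the right end of its parent and let $X=M^{h+1}$. Then do the following.

- Connect $8X$ new rounds in series, with the route of $u$ ending at $(u,a+M^h)$.
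- For each $u$, create $X/(2p)$ packets. They follow the route of $u$ through these rounds, and then line $u$ up to $(u,z)$.
- Give each of these packets weight $1/X$ and release time $aM-8XL$.

Adding a common integer to all release times makes them nonnegative and does not affect the arguments below. Each level has $\nu MT/(4p)$ packets, so $N=8\nu MT$. The whole instance has size $\nu^{O(p)}$.

**Lemma 14.** *If $H$ is $p$-colorable, then $\mathrm{OPT}\le9LN$.*

*Proof.* Let $\chi(u)\in\{0,\dots,p-1\}$ be a proper coloring. In each used block, number the packets of $u$ by $i=0,\dots,X/(2p)-1$. Start packet $i$ exactly $pi+\chi(u)$ steps after its release, and never stop it. Two packets that share a link in the rounds start at different times, so they do not collide there.

A packet enters its line during $[aM,aM+X/2)$ and then crosses at most $X$ more links. Its response time is at most $8XL+3X/2\le9XL$, so it costs at most $9L$.

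It remains to rule out collisions on a line. Packets of one block enter it at different times. Consider a packet of the block $[a,a+M^h)$ and a later block $B'=[a',a'+M^h)$ with the same parent. The packet reaches node $a'+M^h$ before time
$$aM+X/2+(a'-a)\le a'M,$$
because $(a'-a)(M-1)\ge M^h(M-1)\ge X/2$.

The packets of $B'$ enter at that node no earlier than $a'M$, so they stay behind it. A packet of a lower level that uses a link numbered in $B'$ belongs to a block inside $B'$. It too enters the line no earlier than $a'M$, when our packet has already left $B'$. Finally, blocks of the same level with different parents use disjoint links. ∎

**Lemma 15.** *If every independent set of $H$ has at most $\nu/(40p)$ vertices, then every schedule of speed $s\le s_0$ costs at least $NM/8$.*

*Proof.* Fix a used block. Call one of its packets *punctual* if it reaches its line by time $(a+M^h)M=aM+X$. The number of steps between the block's release time and this time is at most
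$$s(8XL+X)\le8XL+4X.$$
So a punctual packet waits in at most $4X$ steps before it reaches its line. It passes through at least $4X$ of the $8X$ rounds without a pause. Moreover, each round has a set of $4X+1$ steps in which every punctual packet must begin it.

Packets that begin the same round in the same step, and pass through it without a pause, belong to distinct and pairwise nonadjacent vertices. Counting pairs of a packet and such a round shows that the block has at most
$$\frac{8X(4X+1)}{4X}\cdot\frac\nu{40p}\le\frac{X\nu}{4p}$$
punctual packets. This is half of its packets. In total, at least $N/2$ packets are not punctual.

Suppose that a packet is not punctual, but reaches its destination $(u,z)$ by time $zM$. Among the nodes of the line that it visits, let $x+1$ be the first that it reaches by time $(x+1)M$. This is not its entry node, so it reached node $x$ after time $xM$. It therefore crosses link $x$ within $[xM,(x+1)M]$.

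At most $sM\le2M$ packets can do so on each of the $\nu T$ line links. This accounts for at most $2\nu MT=N/4$ packets.

Hence at least $N/4$ packets finish after their time $zM$. A used block has $z-a\ge X/2$, so each of these packets has response time at least $XM/2$. Each therefore costs at least $M/2$. ∎

*Proof of Theorem 12.* By Lemmas 14 and 15, an $s$-speed approximation of ratio below $M/(72L)$ distinguishes the two cases of Theorem 13. We have $M/(72L)=\Omega(\nu)$ and $n=\nu^{O(p)}$. So this gap exceeds $n^\delta$ for a suitable constant $\delta>0$ and all large $\nu$. ∎

## 4 Conclusion and Open Problems

Under (H), we have determined the approximation exponent of weighted response time for circuit-based coflows in directed networks at every non-integer constant speed above $1$. We have also determined the speed needed for a polylogarithmic ratio, up to a constant factor.

Several questions remain.

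- At an integer speed $s$, our bounds place the exponent only between $1/(s+1)$ and $1/s$. In particular, without augmentation it lies between $1/2$ and $1$.
- The speed needed for a constant ratio lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.
- The reduction in §2.2 relies on link directions, so undirected networks may behave differently.
- For packets, we have not found the largest speed at which polynomial hardness persists, and our reduction needs given paths.

## References

[1] N. Bansal, H.-L. Chan, R. Khandekar, K. Pruhs, B. Schieber, C. Stein. Non-preemptive min-sum scheduling with resource augmentation. FOCS 2007.

[2] M. Chowdhury, S. Khuller, M. Purohit, S. Yang, J. You. Near optimal coflow scheduling in networks. SPAA 2019. arXiv:1906.06851.

[3] M. Chowdhury, I. Stoica. Coflow: a networking abstraction for cluster applications. HotNets 2012.

[4] J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar. Hardness of routing with congestion in directed graphs. STOC 2007. See also V. Guruswami, K. Talwar, ECCC TR06-141.

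[5] J. Chuzhoy, J. Naor. New hardness results for congestion minimization and machine scheduling. J. ACM, 2006.

[6] M. Dinitz, B. Moseley. Scheduling for weighted flow and completion times in reconfigurable networks. INFOCOM 2020. arXiv:2001.07784.

[7] D. G. Harris, A. Srinivasan. The Moser–Tardos framework with partial resampling. J. ACM, 2019. Theorem numbering as in arXiv:1406.5943.

[8] W. A. Horn. Some simple scheduling algorithms. Naval Research Logistics Quarterly, 1974.

[9] S. Im, J. Kulkarni, K. Munagala. Competitive algorithms from competitive equilibria: non-clairvoyant scheduling under polyhedral constraints. J. ACM, 2018.

[10] S. Jäger, A. Lindermayr, B. Zondervan. Nonclairvoyant polytope scheduling via monotone prices. arXiv:2612.44681.

[11] H. Jahanjou, E. Kantor, R. Rajaraman. Asymptotically optimal approximation algorithms for coflow scheduling. SPAA 2017. arXiv:1606.06183.

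[12] H. Jahanjou, R. Rajaraman, D. Stalfa. Scheduling flows on a switch to optimize response times. SPAA 2020. arXiv:2005.09724.

[13] B. Kalyanasundaram, K. Pruhs. Speed is as powerful as clairvoyance. J. ACM, 2000.

[14] H. Kellerer, T. Tautenhahn, G. J. Woeginger. Approximability and nonapproximability results for minimizing total flow time on a single machine. SIAM J. Comput., 1999.

[15] S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. FOCS 2001.

[16] J. Kulkarni, S. Li. Flow-time optimization for concurrent open-shop and precedence constrained scheduling models. APPROX 2018.

[17] F. T. Leighton, B. M. Maggs, S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica, 1994. Algorithmic version: F. T. Leighton, B. M. Maggs, A. W. Richa, Combinatorica, 1999.

[18] M. Mastrolilli, O. Svensson. Hardness of approximating flow and job shop scheduling problems. J. ACM, 2011.

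[19] B. Peis, M. Skutella, A. Wiese. Packet routing: complexity and algorithms. WAOA 2009.

[20] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. J. Comput. Syst. Sci., 1988.

[21] A. Srinivasan, C.-P. Teo. A constant-factor approximation algorithm for packet routing and balancing local vs. global criteria. SIAM J. Comput., 2001.
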